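# Solving Generic Nonconvex Bilevel Programs under Lower-Level Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes the local minimizers of a typical smooth bilevel program with any number $n$ of upper-level variables and a possibly nonconvex lower level. We assume that the lower-level feasible sets are locally bounded, and consider the local minimizers for which the linear independence constraint qualification holds at all lower-level solutions. For almost every perturbation in an explicit finite-dimensional family, every such minimizer is nondegenerate. In particular, the lower level has at most $n+1$ solutions, all of them satisfy the second order sufficient condition, and the upper-level objective grows quadratically. Moreover, the minimizer solves a smooth equation with box constraints that contains no index sets and has a Lipschitzian error bound. Hence the Levenberg-Marquardt method converges to it locally and quadratically. The usual sign conditions cannot be added to this equation: for $n=2$, we give an open set of problems with a local minimizer that is not Clarke stationary and at which partial calmness fails.

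**Key Words.** Bilevel program, mathematical program with equilibrium constraints, genericity, error bound, partial calmness, Levenberg-Marquardt method.

**Mathematics Subject Classification.** 90C26, 90C31, 90C33.

## 1 Introduction

A bilevel program is an optimization problem in which some variables must solve a second, parametric optimization problem. Replacing the latter by its Karush-Kuhn-Tucker (KKT) conditions gives a mathematical program with equilibrium constraints (MPEC). Guo, Lin and Ye [1] wrote the Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity systems of an MPEC as smooth equations with box constraints, and solved them by a Levenberg-Marquardt (LM) method. This finds a minimizer quickly if the minimizer solves the chosen system and the system has a local error bound there. They examined both requirements on examples. Later Newton-type methods for MPECs [2] and for bilevel programs [3] also assume regularity at the unknown solution. We ask whether such requirements are typically met by bilevel programs.

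For unstructured MPECs, regularity is generic [4]. Allende and Still [5] studied the generic properties of the KKT reformulation, but this is only a relaxation when the lower level is nonconvex. Mirrlees [6] pointed this out, proposed one additional multiplier for each competing lower-level solution, and observed that there are typically at most $n$ competitors. Jongen and Shikhman [7] obtained the generic structure of bilevel programs for $n=1$ and discussed the obstacles in higher dimensions. Also for $n=1$, Ke, Yao, Ye and Zhang [8] proved that partial calmness of the combined program, introduced in [9], is generic. Both works use the classification of singularities in one-parameter optimization, which has no counterpart for general $n$. Jiang et al. [10] recently proved generic lower-level regularity at almost every upper-level point. However, minimizers can lie stably in the exceptional set.

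We treat all dimensions without classifying singularities. Our main restriction, which is not made in [7, 8], is the linear independence constraint qualification (LICQ) at the lower-level solutions. It holds automatically if, for instance, the lower-level feasible set is a fixed box or ball. Under this restriction, and for locally bounded lower-level feasible sets, we show that generic local minimizers are nondegenerate (Theorem 4.1). They solve an equation of the type introduced in [1], with an error bound and local quadratic convergence of the LM method (Theorems 5.1 and 5.2). We also show that C-stationarity and partial calmness are not generic for $n=2$ (Theorem 4.2).

The main difficulty is that a lower-level solution always ties with itself, which makes the usual Fritz John conditions vacuous. We remove this tie by a rescaling (Lemma 4.3). The subsequent transversality argument follows the pattern used for semi-infinite programs; see [11]. Its last step uses ideas from [12, 13].

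## 2 Bilevel Stationarities

We study the bilevel program

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\ \ y\in S(x),\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the set of global minimizers of

$$\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0.\tag{2}$$

Throughout, $F,G,f,g$ are $C^\infty$, and the feasible sets $Y(x)$ of (2) are uniformly bounded when $x$ ranges over a bounded set. We write $V(x)$ for the optimal value of (2), $L:=f+\lambda^Tg$ for its Lagrangian, and $\nabla$ for transposed Jacobians. The second order sufficient condition is abbreviated as SOSC.

The KKT reformulation of (1) is the MPEC

$$\min\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\ \ \nabla_yL(x,y,\lambda)=0,\ \ 0\le\lambda\perp-g(x,y)\ge0.\tag{3}$$

Adding the constraint $f(x,y)\le V(x)$ gives the combined program of [9]. We say that *partial calmness* holds at one of its local minimizers iff, for some $\kappa\ge0$, this point locally minimizes $F+\kappa(f-V)$ over the feasible set of (3).

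A feasible point $(\bar x,\bar y)$ of (1) is called *qualified* iff the LICQ for (2) holds at every point of $S(\bar x)$. Each $y^j\in S(\bar x)$ then has an active set $I^j$ and a unique multiplier $\lambda^j$. We always put $y^0:=\bar y$, and let

$$I:=I^0,\quad I_+:=\{i\in I\mid\lambda^0_i>0\},\quad I_0:=I\setminus I_+,\quad K:=\{i\mid G_i(\bar x,\bar y)=0\}.$$

**Definition 2.1.** A qualified point is *weakly stationary of order $k$* iff there are distinct $y^1,\dots,y^k\in S(\bar x)\setminus\{\bar y\}$ and multipliers $(\eta,\alpha,\mu,u,v)$ such that

$$\nabla_xF+\nabla_xG\,\eta+\nabla^2_{xy}L^0\mu+\nabla_xg\,v+\sum_{j=1}^k\alpha_j(\nabla_xL^0-\nabla_xL^j)=0,\tag{4}$$

$$\nabla_yF+\nabla_yG\,\eta+\nabla^2_{yy}L^0\mu+\nabla_yg\,v=0,\qquad u-\nabla_yg^T\mu=0,\tag{5}$$

$$\eta\ge0,\quad\alpha\ge0,\quad\eta_i=0\ (i\notin K),\quad u_i=0\ (i\in I_+),\quad v_i=0\ (i\notin I).\tag{6}$$

Here $L^j$ is evaluated at $(\bar x,y^j,\lambda^j)$, and $F,G,g$ at $(\bar x,y^0)$. The point is *C-stationary* iff, in addition, $u_iv_i\ge0$ for all $i\in I_0$. It is *S-stationary* iff, in addition, $u_i,v_i\ge0$ for all $i\in I_0$.

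For $k=0$, these are the usual notions for the MPEC (3), and M-stationarity lies between the last two. We write $u_0:=u_{I_0}$ and $v_0:=v_{I_0}$. The following examples explain the form of our results.

**Example 2.1.** Let $n=m=1$, $F=-x$, $f=xy-y^2$ and $-1\le y\le1$, with no upper-level constraints. Then $S(0)=\{1,-1\}$, and $1\in S(x)$ iff $x\le0$. Thus $(0,1)$ is a local minimizer. Conditions (5)–(6) force $\mu=0$, so it is not weakly stationary of order $0$. It is weakly stationary of order $1$, with $\alpha_1=\frac12$.

**Example 2.2.** Let $n=m=2$, $g=(-y_1,-y_2,y_1-1,y_2-1)$, and

$$F=x_1+x_2+5y_1+5y_2,\qquad f=x_1y_1+x_2y_2+y_1^2+4y_1y_2+y_2^2,$$

again with no upper-level constraints. For small $x$, a lower-level solution is small and has a zero component, because $\nabla^2_{yy}f$ is indefinite. There are three cases.

- If $x\ge0$, then $y=0$ and $F=x_1+x_2$.
- If $x_1<0$ and $x_1\le x_2$, then $y=(-x_1/2,0)$ is a solution, and $F=(x_2-x_1)-x_1/2>0$.
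- The case $x_2<0$ and $x_2\le x_1$ is symmetric.

These are all the solutions, so the origin is a strict local minimizer, with $S(0)=\{0\}$ and $I_0=\{1,2\}$. Equations (4)–(6) give $\mu=(-1,-1)$, $u_0=(1,1)$ and $v_0=(-1,-1)$. Hence the C-, M- and S-stationarity systems of (3) all miss this minimizer.

We now define the structure that will turn out to be generic. For $I_+\subseteq U\subseteq I$, let $H_U$ be the quadratic form $\nabla^2_{yy}L^0$ restricted to $\ker\nabla_yg_U(\bar x,\bar y)^T$. A form on the zero space counts as positive definite.

**Definition 2.2.** A qualified point is *reducible* iff $S(\bar x)=\{y^0,\dots,y^k\}$ is finite, strict complementarity and the SOSC hold for (2) at $y^1,\dots,y^k$, and every $H_U$ is nonsingular.

At a reducible point, $H_I$ is positive definite by the second order necessary condition. Therefore, for $j=0,\dots,k$, the equations $\nabla_yL=0$, $g_{I^j}=0$ and $\lambda_i=0$ $(i\notin I^j)$ define smooth functions $y^j(x),\lambda^j(x)$ near $\bar x$. Put $V_j(x):=f(x,y^j(x))$ and $\ell(x):=\lambda^0_{I_0}(x)$. The *reduced problem* is

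$$\min_x\ F(x,y^0(x))\quad\text{s.t.}\quad G(x,y^0(x))\le0,\ \ \ell(x)\ge0,\ \ V_0(x)\le V_j(x)\ \ (j=1,\dots,k).\tag{7}$$

We denote by $h(x)$ the vector of its constraint functions that are active at $\bar x$. Its Lagrangian is

$$\mathcal L:=(F+\eta^TG)(x,y^0(x))-u_0^T\ell(x)+\sum_{j=1}^k\alpha_j\big(V_0(x)-V_j(x)\big).$$

Problem (7) describes only one piece of the feasible set of (1). To describe the others, define a symmetric matrix $Q$ on $\mathbb R^{I_0}$ and a closed cone $\mathcal T(Q)$ by

$$s^TQs:=\min\{e^T\nabla^2_{yy}L^0e\mid\nabla_yg_{I_+}^Te=0,\ \nabla_yg_{I_0}^Te=-s\},$$

$$\mathcal T(Q):=\Big\{(b,s)\ \Big|\ s\in\operatorname*{argmin}_{s'\ge0}\ \big(b^Ts'+\tfrac12s'^TQs'\big)\Big\}.$$

**Definition 2.3.** A reducible point is a *nondegenerate minimizer* iff the following conditions hold.

- **(N1)** The point $\bar x$ is a KKT point of (7) satisfying the LICQ, strict complementarity and the SOSC.
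- **(N2)** The multipliers in (4)–(6) satisfy $v_i\ne0$ for $i\in I_0$, and

$$u_0^T(b+Qs)+v_0^Ts>0\quad\text{for all nonzero }(b,s)\in\mathcal T(Q).\tag{8}$$

By Lemma 3.2 below, (N1) implies that these multipliers exist and are unique. The LICQ in (N1) gives

$$k+|I_0|+|K|\le n.\tag{9}$$

## 3 Reformulations for Stationarity Conditions

We first remove the index sets from (4)–(6) by the device of [1]. For fixed $k$, let

$$w:=\big(x,(y^j,\lambda^j,z^j)_{j=0}^k,z,\eta,\alpha,\mu,u,v\big),$$

and consider the constrained equation

$$\Phi_k(w)=0,\qquad w\in W_k:=\{w\mid\lambda^j,z^j\ge0\ (0\le j\le k);\ z,\eta,\alpha\ge0\},\tag{10}$$

where

$$\Phi_k(w):=\begin{pmatrix}\text{the left-hand sides of (4) and (5)}\\ u\circ\lambda^0,\quad v\circ z^0\\ z+G(x,y^0),\quad\eta^Tz\\ \nabla_yL(x,y^j,\lambda^j),\quad z^j+g(x,y^j),\quad(\lambda^j)^Tz^j\quad(0\le j\le k)\\ f(x,y^j)-f(x,y^0)\quad(1\le j\le k)\end{pmatrix}$$

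and $\circ$ is the componentwise product. Every weakly stationary point of order $k$ gives a solution of (10). The equation does not itself certify that $y^0$ solves (2) globally.

We next introduce coordinates. Near a point where the LICQ holds with active set $J$, there is a diffeomorphism $(x,y)\mapsto(x,s,t)$ with $s=-g_J(x,y)$, on whose domain the other constraints are inactive. We call it a *chart*. Countably many charts serve all such points, and we fix them once. They depend only on $g$.

For the chart at $y^j$, write the inverse as $y=\psi^j(x,s,t)$, let $y^j=\psi^j(\bar x,0,\bar t^j)$, and put $f^j(x,s,t):=f(x,\psi^j(x,s,t))$. Locally, (2) is the minimization of $f^j$ subject to $s\ge0$. At $y^j$ we have $\nabla_tf^j=0$ and $\nabla_sf^j=\lambda^j_{I^j}$, and the Hessian of $f^j$ in $(s,t)$ represents $\nabla^2_{yy}L^j$.

We also use the following consequence of compactness. If $O$ is an open neighborhood of $S(\bar x)$, there is $\varepsilon>0$ such that

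$$f(x,y)\ge V(\bar x)+\varepsilon\quad\text{whenever }\|x-\bar x\|\le\varepsilon,\ y\in Y(x)\setminus O.\tag{11}$$

**Lemma 3.1.** *Let $(\bar x,\bar y)$ be reducible. Then $Q$ is strictly copositive, and all its principal submatrices are nonsingular. There is a smooth map $\hat y(x,s)$, defined near $(\bar x,0)\in\mathbb R^n\times\mathbb R^{I_0}$, with $\hat y(x,0)=y^0(x)$ and $g_{I_0}(x,\hat y(x,s))=-s$, such that $\rho(x,s):=f(x,\hat y(x,s))$ satisfies*

$$\rho(x,s)=V_0(x)+\ell(x)^Ts+\tfrac12s^TQs+o(\|s\|^2)\quad\text{as }(x,s)\to(\bar x,0).\tag{12}$$

*For a small fixed $r>0$, let $\Sigma(x)$ be the set of minimizers of $\rho(x,\cdot)$ over $\{s\ge0\mid\|s\|\le r\}$. The following statements hold for $x$ near $\bar x$.*

(i) *The points of $S(x)$ near $\bar y$ are the points $\hat y(x,s)$ with $s\in\Sigma(x)$ and $\rho(x,s)\le V_j(x)$ for all $j\ge1$. Also, $V(x)\le V_j(x)$ for all $j$.*

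(ii) *There is $C>0$ such that $\|s\|\le C\|\ell(x)\|$ for $s\in\Sigma(x)$. If $\ell(x)\ge0$, then $\Sigma(x)=\{0\}$.*

(iii) *If $x_\nu\to\bar x$, $s_\nu\in\Sigma(x_\nu)$, $\tau_\nu\to0^+$ and $(\ell(x_\nu),s_\nu)/\tau_\nu\to(b,s)$, then $(b,s)\in\mathcal T(Q)$.*

**Proof** Near $(\bar x,0,\bar t^0)$, the function $f^0$ is strictly increasing in $s_i$ for $i\in I_+$ and strongly convex in $t$. Its minimizers there have $s_{I_+}=0$ and $t=\hat t(x,s_{I_0})$, where $\hat t$ is the smooth solution of $\nabla_tf^0=0$. Let $\hat y$ be the corresponding value of $y$. Then $\nabla_s\rho(x,0)=\ell(x)$, and $\nabla^2_{ss}\rho(\bar x,0)$ is the Schur complement $Q$. This proves (12).

For $J\subseteq I_0$, the matrix $Q_{JJ}$ is the Schur complement of $H_I$ in $H_{I\setminus J}$, and so it is nonsingular. The second order necessary condition shows that $Q$ is copositive. If $s\ge0$ has support $J\ne\emptyset$ and $s^TQs=0$, then $s$ minimizes this form on the orthant. Hence $Q_{JJ}s_J=0$, which is impossible.

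For $j\ge1$, strict complementarity and the SOSC make $y^j(x)$ the unique minimizer of (2) in a fixed neighborhood of $y^j$. Together with (11), this gives (i).

By (12) and strict copositivity, $\rho(x,s)\ge V_0(x)+\ell(x)^Ts+c\|s\|^2$ for small $s\ge0$, with $c>0$. This gives (ii). For (iii), take any $s'\ge0$, insert (12) into $\rho(x_\nu,s_\nu)\le\rho(x_\nu,\tau_\nu s')$, divide by $\tau_\nu^2$, and pass to the limit. □

**Lemma 3.2.** *Let $(\bar x,\bar y)$ be reducible. For $x$ near $\bar x$, evaluate (4)–(5) at $(x,y^j(x),\lambda^j(x))$. For each $(\eta,u_0)$, system (5) has a unique solution with $u_{I_+}=0$ and $v_i=0$ $(i\notin I)$. This solution is smooth in $(x,\eta,u_0)$, and for it the left-hand side of (4) equals $\nabla_x\mathcal L$. At $x=\bar x$, it also satisfies*

$$\nabla_s\big[(F+\eta^TG)(\bar x,\hat y(\bar x,s))\big]_{s=0}=v_0+Qu_0.\tag{13}$$

**Proof** The matrix of the linear system for $(\mu,v_I)$ is nonsingular by the LICQ and the positive definiteness of $H_I$. Let $y'$ and $\lambda'$ be the Jacobians of $y^0(x)$ and $\lambda^0_I(x)$. They satisfy

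$$\nabla^2_{yy}L^0y'+\nabla_yg_I\lambda'+\nabla^2_{yx}L^0=0,\qquad\nabla_yg_I^Ty'+\nabla_xg_I^T=0.$$

Combining these equations with (5), we get

$$y'^T(\nabla_yF+\nabla_yG\,\eta)=\lambda'^Tu_I+\nabla^2_{xy}L^0\mu+\nabla_xg\,v.$$

Since $\nabla V_j=\nabla_xL^j$, the claim about (4) follows.

For $i\in I_0$, let $e^i:=\partial\hat y(\bar x,0)/\partial s_i$. Then $\nabla_yg_I^Te^i$ is minus the $i$th unit vector, and $(e^l)^T\nabla^2_{yy}L^0e^i=Q_{li}$. Differentiating the equation for $\hat t$ shows that $\nabla^2_{yy}L^0e^i$ is orthogonal to $\ker\nabla_yg_I^T$. This kernel contains $\mu+\sum_{l\in I_0}u_le^l$, so $\mu^T\nabla^2_{yy}L^0e^i=-(Qu_0)_i$. Multiplying the first equation of (5) by $e^i$ gives (13). □

Suppose now that $\bar x$ is a KKT point of (7). Put $\Delta:=x-\bar x$ and $y:=\hat y(x,s)$. Expanding the function $(F+\eta^TG)(x,y)-u_0^T\ell(x)+\sum_j\alpha_j(\rho-V_j)$ at $(\bar x,0)$ and using (13), we obtain

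$$\begin{aligned}F(x,y)-F(\bar x,\bar y)={}&u_0^T(\ell(x)+Qs)+v_0^Ts-\eta^TG(x,y)+\sum_{j=1}^k\alpha_j\big(V_j(x)-\rho(x,s)\big)\\&+\tfrac12\Delta^T\nabla^2_{xx}\mathcal L\,\Delta+O\big(\|\Delta\|^3+\|s\|\|\Delta\|+\|s\|^2\big).\end{aligned}\tag{14}$$

**Theorem 3.1.** *Let $(\bar x,\bar y)$ be a reducible local minimizer of (1), and let the LICQ hold for (7) at $\bar x$. Then $\bar x$ is a local minimizer of (7), the point $(\bar x,\bar y)$ is weakly stationary of order $k$, and (8) holds with $\ge$ in place of $>$.*

**Proof** By Lemma 3.1(i)–(ii), $(x,y^0(x))$ is feasible for (1) whenever $x$ is near $\bar x$ and feasible for (7). This and Lemma 3.2 give the first two statements.

Let $(b,s)\in\mathcal T(Q)$, and assume first that $s$ is the only minimizer associated with $b$. Fix $\varepsilon>0$. By the LICQ, there is $d\in\mathbb R^n$ such that

- $\nabla\ell(\bar x)^Td=b$;
- $\nabla(V_j-V_0)(\bar x)^Td=\varepsilon$ for $j\ge1$;
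- for $i\in K$, the derivative of $G_i(x,\hat y(x,s'))$ at $(\bar x,0)$ in the direction $(d,s)$ is $-\varepsilon$.

Let $x_\tau:=\bar x+\tau d$ and $s_\tau\in\Sigma(x_\tau)$. By Lemma 3.1, $s_\tau/\tau\to s$, and $(x_\tau,\hat y(x_\tau,s_\tau))$ is feasible for (1) when $\tau>0$ is small. Dividing (14) by $\tau$ gives

$$0\le u_0^T(b+Qs)+v_0^Ts+\varepsilon\Big(\sum_i\eta_i+\sum_j\alpha_j\Big).$$

Letting $\varepsilon\to0$ proves the inequality in this case.

In general, let $J$ be the support of $s$. The matrix $Q_{JJ}$ is positive semidefinite and nonsingular, so $s$ is the only minimizer supported in $J$. Increasing every $b_i$ with $i\notin J$ by $\varepsilon$ therefore makes $s$ the only minimizer. The first case applies, and we let $\varepsilon\to0$. □

**Theorem 3.2.** *At a nondegenerate minimizer, there is $c>0$ such that*

$$F(x,y)\ge F(\bar x,\bar y)+c\|(x,y)-(\bar x,\bar y)\|^2$$

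*for all nearby feasible points of (1). If $Q$ is positive definite, then the point is also S-stationary, and partial calmness holds.*

**Proof** Let $\kappa:=2\sum_j\alpha_j$. Consider $y=\hat y(x,s)$ with $x$ near $\bar x$, $s\in\Sigma(x)$ and $G(x,y)\le0$. Since $f-V\ge\max\{0,\rho-V_j\}$ for every $j$,

$$\sum_j\alpha_j(V_j-\rho)+\kappa(f-V)\ge\sum_j\alpha_j|V_j-\rho|.$$

By (8), Lemma 3.1(iii) and compactness, there is $c_1>0$ such that

$$u_0^T(\ell(x)+Qs)+v_0^Ts\ge c_1(\|\ell(x)\|+\|s\|).$$

Put $\theta:=\|\ell(x)\|+\|s\|+\|G_K(x,y)\|+\sum_j|V_j-\rho|$, so that $\|h(x)\|=O(\theta)$. Strict complementarity and (14) give, with $c_2>0$,

$$F(x,y)+\kappa\big(f(x,y)-V(x)\big)-F(\bar x,\bar y)\ge c_2\theta+\tfrac12\Delta^T\nabla^2_{xx}\mathcal L\,\Delta+O(\|\Delta\|^3).$$

By the SOSC, there are $C,c_3>0$ such that $\frac12\Delta^T\nabla^2_{xx}\mathcal L\,\Delta+C\|h(x)\|^2\ge c_3\|\Delta\|^2$ for small $\Delta$. Since $\|h(x)\|^2=o(\theta)$, the right-hand side above is at least $c_3\|\Delta\|^2/2$. Also, $\|y-\bar y\|=O(\|\Delta\|)$ by Lemma 3.1(ii). All nearby feasible points of (1) have the form just considered, with $f=V$. This proves the growth estimate.

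If $Q$ is positive definite, then $\rho(x,\cdot)$ is locally strongly convex. Thus every nearby KKT point of (2) equals $\hat y(x,s)$ with $s\in\Sigma(x)$, and the same estimate proves partial calmness. Finally, $\mathcal T(Q)=\{(\lambda-Qs,s)\mid0\le\lambda\perp s\ge0\}$, so (8) says that $u_0,v_0>0$. □

## 4 Generic Nondegeneracy

Let $\Pi$ be the finite-dimensional space of triples $\pi=(\varphi,\xi,\beta)$, where $\varphi$ is a polynomial in $y$ of degree at most $4n+7$, $\xi\in\mathbb R^{n+m}$, and $\beta$ has the dimension of $G$. The perturbed problem $\mathrm{BP}(\pi)$ has the data

$$f(x,y)+\varphi(y),\qquad F(x,y)+\xi^T(x,y),\qquad G(x,y)+\beta,\qquad g(x,y).$$

Up to Corollary 4.1, $f,F,G$ denote the perturbed functions. "Almost every" refers to Lebesgue measure on $\Pi$.

By choosing $\varphi$, we can prescribe all derivatives of order at most three at any $n+2$ or fewer distinct points $y^j$. Indeed, the polynomial $\prod_{i\ne j}[(y-y^i)^T(y^j-y^i)]^4$ is nonzero at $y^j$ and vanishes to fourth order at the other points, and we may multiply it by any cubic. By the chain rule, the same freedom holds for the derivatives of the $f^j$ in $(s,t)$. We call this the *interpolation property*.

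We use the parametric form of Sard's theorem [14].

**Lemma 4.1.** *Let $\Psi(\omega,\pi)$ be a smooth map on an open set, whose derivative in $\pi$ is surjective at every zero. For almost every $\pi$, its derivative in $\omega$ is surjective at every zero of $\Psi(\cdot,\pi)$. In particular, there are no such zeros if $\Psi$ has more components than $\omega$.*

In each application, the domain consists of configurations of distinct points in the fixed charts. There are only countably many choices of charts and index sets, so the exceptional sets can be united.

**Lemma 4.2.** *For almost every $\pi$, every qualified point of $\mathrm{BP}(\pi)$ satisfies $|S(\bar x)|\le n+1$.*

**Proof** Any $n+2$ distinct points of $S(\bar x)$ give a solution $(x,t^0,\dots,t^{n+1})$ of

$$\nabla_tf^j(x,0,t^j)=0\quad(0\le j\le n+1),\qquad f^j(x,0,t^j)=f^0(x,0,t^0)\quad(1\le j\le n+1).$$

This system has one more equation than unknowns. Lemma 4.1 applies by the interpolation property. □

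The next lemma is the key step, and it holds for all data. In the chart at $y^0$, let $F^0(x,t)$ and $G^0(x,t)$ be the values of $F$ and $G$ at $(x,\psi^0(x,0,t))$. Let $M(x,t):=\nabla^2_{tt}f^0(x,0,t)$.

**Lemma 4.3.** *Let $(\bar x,\bar y)$ be a qualified local minimizer with $S(\bar x)=\{y^0,\dots,y^k\}$. There is a nonzero tuple $(\alpha_0,\eta_K,\hat\mu,\alpha,a,Z)$, where $a\in\mathbb R^{I_0}$ and $Z$ is a symmetric matrix with range in $\ker M(\bar x,\bar t^0)$, such that*

$$\nabla_{(x,t)}\Big[\alpha_0F^0+\eta_K^TG^0_K+\hat\mu^T\nabla_tf^0+\sum_{j=1}^k\alpha_j\big(f^0-f^j(x,0,\bar t^j)\big)-a^T\nabla_{s_{I_0}}f^0-\langle Z,M\rangle\Big]=0\tag{15}$$

*at $(\bar x,\bar t^0)$. Here $f^0$ and its derivatives are taken at $(x,0,t)$.*

**Proof** Choose $r>0$ so small that, in each chart, $y^j$ is the only point of $S(\bar x)$ in

$$N_j:=\{(s,t)\mid s\ge0,\ \|(s,t-\bar t^j)\|\le r\}.$$

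For $\zeta=(s,e)$ with $s\ge0$ and $\|\zeta\|\le r$, Taylor's formula gives

$$f^0(x,s,t+e)-f^0(x,0,t)=s^T\nabla_sf^0+e^T\nabla_tf^0+\langle R(x,t,\zeta),\zeta\zeta^T\rangle.\tag{16}$$

The matrix $R$ is smooth, and $2R(x,t,0)$ is the Hessian of $f^0$ in $(s,t)$. We divide by $\delta(\zeta):=\|s\|_1+\|\zeta\|^2$. More precisely, let $\mathcal K$ be the closure of

$$\big\{\big(\zeta,\ s/\delta(\zeta),\ \zeta\zeta^T/\delta(\zeta)\big)\ \big|\ s\ge0,\ 0<\|\zeta\|\le r\big\}.$$

This set is compact, and its elements $(\zeta,a,Z)$ satisfy

$$a\ge0,\qquad Z\succeq0,\qquad\|a\|_1+\operatorname{tr}Z=1.\tag{17}$$

Put $\chi(x,t;\zeta,a,Z):=a^T\nabla_sf^0+\langle R(x,t,\zeta),Z\rangle$, and consider the semi-infinite program

$$\begin{aligned}\min_{x,t}\quad&F^0(x,t)\\ \text{s.t.}\quad&G^0(x,t)\le0,\qquad\nabla_tf^0(x,0,t)=0,\qquad\chi(x,t;\cdot)\ge0\ \text{ on }\mathcal K,\\&f^j(x,\cdot,\cdot)\ge f^0(x,0,t)\ \text{ on }N_j\quad(1\le j\le k).\end{aligned}$$

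The point $(\bar x,\bar t^0)$ is feasible. For any nearby feasible $(x,t)$, the point $\psi^0(x,0,t)$ belongs to $S(x)$. Indeed, (16) handles the competitors near $y^0$, the last constraints handle those near $y^1,\dots,y^k$, and (11) handles all others. Hence $(\bar x,\bar t^0)$ is a local minimizer.

The index sets are compact, and the constraints and their gradients are continuous. By John's theorem [15], a nontrivial combination of the objective gradient, the equality gradients and finitely many active inequality gradients vanishes, with the usual signs. The equalities cause no difficulty: if their gradients are dependent the claim is immediate, and otherwise they can be eliminated.

It remains to identify the active indices. In $N_j$, only $(0,\bar t^j)$ is active. An element of $\mathcal K$ with $\zeta\ne0$ is inactive by (16) and the choice of $r$.

If $\zeta=0$, the $ss$-block of $Z$ vanishes, since $\|s\|^2/\delta(\zeta)\le\|s\|$ along any approximating sequence. As $Z\succeq0$, only its $tt$-block can be nonzero. Thus

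$$\chi=a^T\nabla_sf^0+\tfrac12\langle M,Z_{tt}\rangle.$$

Both terms are nonnegative at $(\bar x,\bar t^0)$. For an active index, $a$ is therefore supported in $I_0$, and the range of $Z_{tt}$ lies in $\ker M$. Summing the active terms with their nonnegative weights gives (15). By (17), the resulting tuple is still nonzero. □

**Lemma 4.4.** *For almost every $\pi$, every qualified local minimizer of $\mathrm{BP}(\pi)$ is reducible, and the LICQ holds for (7) at $\bar x$.*

**Proof** By Lemma 4.2, we may assume $S(\bar x)=\{y^0,\dots,y^k\}$ with $k\le n$. Let $d_j$ be the dimension of $t^j$, and let $\nu:=\dim\ker M(\bar x,\bar t^0)$. After a permutation of coordinates, this kernel is the range of

$$B=\begin{pmatrix}\mathrm{Id}_\nu\\X\end{pmatrix},\qquad X\in\mathbb R^{(d_0-\nu)\times\nu}.$$

In (15) we can write $Z=BZ'B^T$, with $Z'$ symmetric of order $\nu$.

*Step 1: $\alpha_0\ne0$.* Let $\omega:=(x,t^0,\dots,t^k,X)$. Let $\Gamma(\omega,\pi)$ consist of the following functions, with $f^j$ evaluated at $(x,0,t^j)$:

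- $G^0_K$ and $\nabla_{s_{I_0}}f^0$;
- $\nabla_tf^j$ for $j\ge0$, and $f^0-f^j$ for $j\ge1$;
- the upper triangle of $B^TMB$, and the last $d_0-\nu$ rows of $MB$.

The last group vanishes iff $MB=0$, so our point is a zero of $\Gamma$. This group is a surjective linear function of the symmetric matrix $M$. By the interpolation property, the derivative of $\Gamma$ in $(\varphi,\beta)$ is surjective. Hence, for almost every $\pi$, the components of $\Gamma$ have linearly independent gradients in $\omega$ at every zero.

Apart from $\alpha_0F^0$, the bracket in (15) is a linear combination of these components. Its derivative in $t^j$ vanishes for $j\ge1$, because $\nabla_tf^j=0$. Its derivative in $X$ vanishes, because $MB=0$. Thus $\alpha_0=0$ would contradict linear independence, and we may take $\alpha_0=1$.

*Step 2: a square system.* Consider $\Gamma=0$ together with (15), where $\alpha_0=1$ and $\bar t^j$ is replaced by $t^j$. The unknowns are $(\omega,\eta_K,\hat\mu,\alpha,a,Z')$. The numbers of equations and unknowns both equal

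$$n+d_0+\sum_{j=0}^kd_j+k+|K|+|I_0|+\nu(d_0-\nu)+\tfrac12\nu(\nu+1).$$

The parameter $\xi$ does not occur in $\Gamma$. It acts surjectively on (15), because $(x,t)\mapsto(x,\psi^0(x,0,t))$ is an immersion. So the derivative of the whole system in $\pi$ is surjective.

*Step 3: each degeneracy makes the system overdetermined.*

(a) Suppose that $\nu\ge1$, and let $e$ be the first column of $B$. The function $\tau\mapsto f^0(\bar x,0,\bar t^0+\tau e)$ has a local minimum at $0$ with zero second derivative. Hence $\nabla^3_{ttt}f^0[e,e,e]=0$. We append this equation.

(b) If strict complementarity fails at some $y^j$ with $j\ge1$, we append the corresponding equation $\partial f^j/\partial s_i=0$.

(c) Suppose that $\nu=0$. Suppose also that $\nabla^2_{tt}f^j$ is singular for some $j\ge1$, or that the Hessian of $f^0$ in $(s_J,t)$ is singular for some $J\subseteq I_0$. Call this matrix $A$, and let $d$ be its order. We append the $d$ equations $Ae=0$, where one coordinate of $e$ equals $1$ and the other $d-1$ are new unknowns.

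In each case, the new equations depend surjectively on derivatives of the $f^j$ that do not occur in $\Gamma$. By the interpolation property, $(\varphi,\beta)$ acts surjectively on them and on $\Gamma$ jointly. The parameter $\xi$ still accounts for (15). There is now one more equation than unknowns, so Lemma 4.1 excludes (a)–(c) for almost every $\pi$. Together with the second order necessary conditions for (2), this proves reducibility.

Finally, we eliminate each $t^j$ by means of $\nabla_tf^j=0$. The remaining components of $\Gamma$ become the components of $h(x)$, up to sign. Step 1 then gives the LICQ for (7). □

We can now prove the main result.

**Theorem 4.1.** *Let the data of (1) be $C^\infty$, with locally uniformly bounded sets $Y(x)$. For almost every $\pi\in\Pi$, a qualified point of $\mathrm{BP}(\pi)$ is a local minimizer iff it is a nondegenerate minimizer. In that case, (9) holds, the SOSC for (2) holds at every point of $S(\bar x)$, and $F$ grows quadratically on the feasible set near $(\bar x,\bar y)$.*

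**Proof** Sufficiency and growth follow from Theorem 3.2. The lower-level SOSC at $\bar y$ follows from the positive definiteness of $H_I$ and the strict copositivity of $Q$.

For necessity, Lemma 4.4 and Theorem 3.1 show that $\bar x$ is a local minimizer of (7) satisfying the LICQ, and that the weak form of (8) holds. We must show that the remaining conditions in (N1)–(N2) fail only on a null set.

By the implicit function theorem, $y^j$, $\lambda^j$, $\hat y$ and $Q(x):=\nabla^2_{ss}\rho(x,0)$ depend smoothly on $\varphi$ as well. They are locally unique solutions of equations in the fixed charts, so countably many such local families represent all reducible points. Fix one family and its index sets, and let $N:=k+|I_0|+|K|$. The set

$$\mathcal N:=\{(x,\varphi,\beta)\mid h=0,\ \operatorname{rank}\nabla_xh=N\}$$

is a manifold of codimension $N$. Let $\mathcal Z$ consist of the tuples $(x,\varphi,\beta,\eta_K,\alpha,u_0,v_0,\xi)$ with $(x,\varphi,\beta)\in\mathcal N$ and

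$$\nabla_x\mathcal L=0,\qquad\nabla_s\big[(F+\eta_K^TG_K)(x,\hat y(x,s))\big]_{s=0}=v_0+Q(x)u_0.$$

By Lemma 3.2, each minimizer represented by this family gives a point of $\mathcal Z$.

These $n+|I_0|$ equations are affine in $\xi$. Their linear part is surjective, because $(x,s)\mapsto(x,\hat y(x,s))$ is an immersion. Therefore $\mathcal Z$ is an affine bundle over $\mathcal N\times\mathbb R^{N+|I_0|}$ with fibers of dimension $m-|I_0|$. It follows that $\dim\mathcal Z=\dim\Pi$. The projection $\mathcal Z\to\Pi$ thus maps null sets to null sets, and its critical values form a null set by Sard's theorem.

Consider the points of $\mathcal Z$ at which a component of $(\eta_K,\alpha,u_0,v_0)$ vanishes, or at which $(u_0,v_0)$ lies on the boundary of the convex cone

$$\{(u',v')\mid u'^T(b+Qs)+v'^Ts\ge0\ \text{ for all }(b,s)\in\mathcal T(Q)\}.$$

These conditions are semialgebraic in $Q$ and the multipliers, so they define a Borel set. Hyperplanes and boundaries of convex sets have measure zero. By Fubini's theorem, this Borel set is null in $\mathcal Z$. Outside its projection, strict complementarity for (7) and condition (N2) hold.

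Over a regular value of the projection, the Jacobian of $(h,\nabla_x\mathcal L)$ in $(x,\eta_K,\alpha,u_0)$ is nonsingular. Hence $\nabla^2_{xx}\mathcal L$ is a nonsingular form on $\ker\nabla h(\bar x)^T$. It is positive semidefinite there by local minimality, so the SOSC for (7) holds. □

**Corollary 4.1.** *For almost every $\pi$, S-stationarity and partial calmness hold at every qualified local minimizer for which $|I_0|\le1$ or $\nabla^2_{yy}L^0\succeq0$. This includes all qualified local minimizers when $n=1$ and, for every $n$, those at which no lower-level constraint is active at $\bar y$.*

**Proof** In either case, $Q$ is positive definite by Lemma 3.1. Apply Theorems 4.1 and 3.2, and use (9) for $n=1$. □

The next theorem shows that the corollary does not extend to all qualified local minimizers.

**Theorem 4.2.** *There is $\delta>0$ with the following property. Suppose that the smooth functions $F,f,g$ and their first two derivatives differ from those of Example 2.2 by at most $\delta$ on $\mathbb R^4$. Then (1) has a nondegenerate minimizer $(\bar x,\bar y)$ with $S(\bar x)=\{\bar y\}$, which is not C-stationary and at which partial calmness fails.*

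**Proof** Near the origin, $s=-(g_1,g_2)$ defines a chart with no $t$-variables. The function $\rho$ is $C^2$-close to the unperturbed $f$, so $\ell=\nabla_s\rho(\cdot,0)$ is $C^1$-close to the identity. It has a zero $\bar x$ near $0$. Put $\bar y:=\hat y(\bar x,0)$.

The matrix $Q^\circ=\left(\begin{smallmatrix}2&4\\4&2\end{smallmatrix}\right)$ is strictly copositive. Hence $\bar y$ is the only minimizer of (2) at $\bar x$ in a neighborhood of the origin that is independent of $\delta$. On the rest of the unit square, the unperturbed $f(0,\cdot)$ is bounded below by a positive number. Thus $S(\bar x)=\{\bar y\}$ for small $\delta$.

The point is reducible, and $(Q,u_0,v_0)$ tends to $(Q^\circ,(1,1),(-1,-1))$ as $\delta\to0$. Condition (N1) holds, with a vacuous SOSC. The three cases of Example 2.2 verify (8) for the limiting data. Since $\mathcal T$ has a closed graph, compactness of the unit sphere gives (8) for small $\delta$. So the point is a nondegenerate minimizer. Its unique multipliers satisfy $u_1v_1<0$, and it is not C-stationary.

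For small $\tau>0$, let $s_\tau:=(\tau,0)$. By the implicit function theorem, there is $x_\tau=\bar x+O(\tau)$ with $\nabla_s\rho(x_\tau,s_\tau)=(0,\tau/2)$. The points $y_\tau:=\hat y(x_\tau,s_\tau)$ are KKT points of (2). By (14),

$$F(x_\tau,y_\tau)-F(\bar x,\bar y)=\tau\big(v_1+\tfrac12u_2\big)+O(\tau^2),$$

and the coefficient of $\tau$ is close to $-\frac12$. On the other hand, Lemma 3.1 gives $f(x_\tau,y_\tau)-V(x_\tau)=O(\tau^2)$. Hence partial calmness fails. □

The points $y_\tau$ satisfy strict complementarity and the SOSC for (2). Adding lower-level second order conditions to (3) therefore does not restore partial calmness.

## 5 Error Bounds and Convergence of the LM Method

We return to the constrained equation (10). The next proof is in the spirit of the elimination technique of [1, Section 5].

**Theorem 5.1.** *Let $(\bar x,\bar y)$ be a nondegenerate minimizer, let $k=|S(\bar x)|-1$, and let $w^*$ be the associated solution of (10). There are $c,\delta>0$ such that*

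$$c\|w-w^*\|\le\|\Phi_k(w)\|\quad\text{for all }w\in W_k\text{ with }\|w-w^*\|\le\delta.\tag{18}$$

**Proof** Let $w\in W_k$ be near $w^*$, and put $\varepsilon:=\|\Phi_k(w)\|$. The inner products $\eta^Tz$ and $(\lambda^j)^Tz^j$ are sums of nonnegative terms, so each term is at most $\varepsilon$. In any of the products, if one factor is nonzero at $w^*$, the other factor is $O(\varepsilon)$. Hence the following quantities are $O(\varepsilon)$:

- $z_i$ for $i\in K$, and $\eta_i$ for $i\notin K$;
- $z^j_i$ for $i\in I^j$, and $\lambda^j_i$ for $i\notin I^j$, when $j\ge1$;
- $z^0_i$ and $u_i$ for $i\in I_+$, and $\lambda^0_i$ and $v_i$ for $i\notin I$;
- $\lambda^0_i$ and $z^0_i$ for $i\in I_0$, because $u_i$ and $v_i$ are nonzero at $w^*$.

Each pair $(y^j,\lambda^j)$ therefore satisfies the equations defining $(y^j(x),\lambda^j(x))$ up to $O(\varepsilon)$. Their Jacobian is nonsingular, so

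$$(y^j,\lambda^j)=(y^j(x),\lambda^j(x))+O(\varepsilon),\qquad j=0,\dots,k.$$

It follows that $h(x)=O(\varepsilon)$. By (5), the vector $(\mu,u,v)$ is within $O(\varepsilon)$ of the solution in Lemma 3.2. Equation (4) then gives $\nabla_x\mathcal L=O(\varepsilon)$.

By (N1), the Jacobian of $(h,\nabla_x\mathcal L)$ in $(x,\eta_K,\alpha,u_0)$ is nonsingular. These variables are thus within $O(\varepsilon)$ of their values at $w^*$. All other components of $w$ are smooth functions of them, up to $O(\varepsilon)$. This proves (18). □

Given $\vartheta>0$ and $\sigma\in[1,2]$, the LM method of [1] stops if $\Phi_k(w^l)=0$, and otherwise sets

$$w^{l+1}:=\operatorname*{argmin}_{w\in W_k}\ \|\Phi_k(w^l)+\nabla\Phi_k(w^l)^T(w-w^l)\|^2+\vartheta\|\Phi_k(w^l)\|^\sigma\|w-w^l\|^2.\tag{19}$$

Each step is a strongly convex quadratic program with bound constraints.

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, the following holds for almost every $\pi\in\Pi$. Every qualified local minimizer of $\mathrm{BP}(\pi)$ is the $(x,y^0)$-part of a solution $w^*$ of (10), for some $k\in\{0,\dots,n\}$, at which (18) holds. From every starting point in $W_k$ sufficiently close to $w^*$, iteration (19) stops at $w^*$ or converges to it quadratically.*

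**Proof** The first statement follows from Theorems 4.1 and 5.1. For the second, we use [1, Lemma 4.5 and Theorem 4.2] with exponent $\gamma=1$; the case $\sigma=2$ is due to Kanzow et al. [16]. These results concern a smooth equation on a closed convex set with a Lipschitzian error bound near a solution. They state that iterates started close enough remain in a prescribed neighborhood and converge quadratically to a solution. By (18), $w^*$ is the only solution nearby. □

## 6 Conclusions

We have shown that, under the lower-level LICQ and local boundedness, the local minimizers of almost every perturbed bilevel program are nondegenerate, in all dimensions. Each solves one of $n+1$ explicit equations with box constraints, and the error bound required by the LM method holds there. The appropriate sign condition is (8). It reduces to S-stationarity with positive multipliers when $Q$ is positive definite, but it does not imply C-stationarity in general.

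Two limitations remain. First, when $g$ depends on $x$, the lower-level LICQ can fail stably at a minimizer, and we have not treated such points. Second, the convergence result is local: it requires the number $k$ and a starting point near the competing lower-level solutions and their multipliers.
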